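# A two-sided law for the superlinear convergence of GMRES on separated spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the GMRES residual norms from above and from below by the same explicit function. It comes from a process in which small discs around the eigenvalues collect charge and are removed when they are full. Complex spectra, Jordan blocks and arbitrary starting residuals are allowed. The two bounds differ by the factor $160\,n^2\kappa(X)\Delta/\delta$. Here $n$ is the order of the matrix, $X$ reduces it to nearly scalar diagonal blocks, and $\Delta$ and $\delta$ are the largest and the smallest distance among the origin and the centres of these blocks.

Suppose that the matrix is diagonalizable, and that this factor and the ratios of the eigenvector components of the starting residual are polynomial in $n$. Then the following statements hold up to factors polynomial in $n$. The convergence curve is log-concave, so that no phase of the iteration is slower than an earlier one. The best Ritz residual obtained so far for each eigenvalue is given by the same process. The eigenvalues that have not been found by step $k$ define a rate that GMRES does not exceed before step $k$ and does not fall below afterwards. Conversely, every decreasing log-concave curve whose reduction factors are at least inverse polynomial in $n$ occurs in this class.

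## Introduction

GMRES [17] often converges faster in its later steps than in its earlier ones. Van der Vorst and Vuik [21], extending the analysis of conjugate gradients (CG) in [20], gave a conditional explanation. Once some eigenvalues are approximated by Ritz values, the subsequent residuals obey a bound from which those eigenvalues have disappeared. They also stated what this leaves open. It does not say why an eigenvalue should be approximated in a particular phase. Nor is it clear whether the small delay that they observed for two close eigenvalues is typical. Their underlying question was when and why the actual convergence is faster than it was before, and that question needs lower bounds as well as upper bounds.

Later work has refined the conditional upper bounds by means of invariant subspaces and harmonic Ritz values, see [18], [8]. On the other hand, any nonincreasing convergence curve is possible for any nonzero eigenvalues [11], and the Ritz values can be prescribed almost freely as well [9]. An answer must therefore involve the conditioning of the eigenvectors and the starting residual.

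The closest earlier results are those of Beckermann and Kuijlaars [4], [5], [6] and Kuijlaars [13], which build on [15] and [7]; see the survey [2]. They bound the CG error by an integral of Green functions of a shrinking family of sets. They observe that the logarithm of this bound is concave, prove that it is asymptotically sharp under a separation condition, and identify the region in which Ritz values converge. These theorems concern sequences of symmetric matrices whose spectra have a limit distribution. The number of steps is proportional to $n$, and the error is determined up to a factor $e^{o(n)}$. Beckermann and Helart [3] proved the upper bound for a single positive definite matrix, for a class of distributions for which the shrinking sets are intervals.

In this paper we obtain a two-sided formula for a single, possibly nonnormal, matrix, with an explicit factor in place of $e^{o(n)}$. No eigenvalue distribution is assumed. For a diagonalizable matrix the formula reads as follows. Put a small disc around each eigenvalue. Supply one unit of charge per iteration step, and divide it over the discs according to their equilibrium measure. Remove a disc as soon as it holds one unit. If $g_t$ is the Green function of the discs that remain at time $t$, then

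$$\Gamma^{-1}\ \le\ \frac{\|r_k\|}{\|r_0\|}\,\exp\Big(\int_0^k g_t(0)\,dt\Big)\ \le\ \Gamma$$

at every step before termination. Here $\Gamma$ is the factor of the abstract, multiplied by the ratio of the largest to the smallest eigenvector component of $r_0$. Discs only disappear, so $g_t(0)$ never decreases. The same integral, evaluated at an eigenvalue instead of at the origin, gives the accuracy with which Ritz pairs have approximated that eigenvalue.

The idea of integrating Green functions over a shrinking family is taken from [7] and [4]. Lower bounds by interpolation in well chosen eigenvalues are also classical, see [5], [14]. The new ingredient is a maximum principle that compares a Fekete configuration with the finite process. It loses only the interaction of one pair of unit charges, however many steps are taken.

We assume exact arithmetic. The results are informative when the residual falls by much more than the factor $\Gamma$. They do not predict the reduction in a single step, and they say little if $X$ is exponentially ill-conditioned.

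In Section 1 we define the process and collect some estimates. In Section 2 we prove the two-sided formula, its consequences for superlinear convergence and for Ritz pairs, and a converse. Section 3 contains examples, among them the case of close eigenvalues.

## 1 Definitions and Preliminaries

Let $A\in\mathbb C^{n\times n}$ be nonsingular and let $r_0\neq0$ be the starting residual. All norms are 2-norms, and $\kappa(X)=\|X\|\,\|X^{-1}\|$. We write $K^k(A;r_0)=\mathrm{span}\{r_0,\dots,A^{k-1}r_0\}$. The largest dimension $d$ of these spaces is the grade of $r_0$. The GMRES residual $r_k$ minimizes $\|p(A)r_0\|$ over the polynomials of degree at most $k$ with $p(0)=1$, and it vanishes exactly when $k\ge d$. For $k<d$ put

$$M_k(z)=\max\{|p(z)|:\ \deg p\le k,\ \|p(A)r_0\|\le1\},\qquad\text{so that}\quad \|r_k\|=1/M_k(0).$$

A Ritz pair of step $k$ is a number $\theta$ with a unit vector $v\in K^k(A;r_0)$ such that $Av-\theta v\perp K^k(A;r_0)$.

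**Definition 1** *A splitting consists of a decomposition*

$$X^{-1}AX=\mathrm{diag}(B_1,\dots,B_m),\qquad X^{-1}r_0=(\gamma_1,\dots,\gamma_m),$$

*and distinct nonzero centres $\lambda_1,\dots,\lambda_m$, with the following property. Let $\delta$ and $\Delta$ be the smallest and the largest distance between two of the points $0,\lambda_1,\dots,\lambda_m$, and let $\rho=\delta/(10n)$. Then*

$$\|B_j-\lambda_jI\|\le\rho/(10n)\qquad\text{for all } j.$$

*The closed disc with centre $\lambda_j$ and radius $\rho$ is denoted by $D_j$.*

Every nonsingular matrix has a splitting. Take the Jordan form, collect the blocks with the same eigenvalue, and make the superdiagonal entries equal to $\varepsilon=\rho/(10n)$ by a diagonal scaling. For Jordan blocks of size at most $\nu$ this multiplies $\kappa(X)$ by at most $\max(\varepsilon,1/\varepsilon)^{\nu-1}$. A block $B_j$ may also contain several very close eigenvalues. By the *diagonalizable case* we mean that $B_j=\lambda_jI$ for all $j$.

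We assume that all $\gamma_j\ne0$, since otherwise $A$ can be restricted to an invariant subspace. If $d_j$ is the grade of $\gamma_j$ with respect to $B_j$, then $d=\sum d_j$. In the deterministic estimates we use only $m\le d\le n$, so $n$ may be replaced by any larger integer.

For $0\le s\le d_j$ let $\varphi_{j,s}$ be the monic polynomial of degree $s$ that minimizes $\|\varphi(B_j)\gamma_j\|$, and put

$$w_{j,s}=\varphi_{j,s}(B_j)\gamma_j,\qquad a_j(s)=\rho^{-s}\|w_{j,s}\|.$$

Then $w_{j,s}\perp K^s(B_j;\gamma_j)$, and $a_j(s)=0$ only for $s=d_j$. The trial polynomial $(z-\lambda_j)\varphi_{j,s}$ shows that $a_j(s+1)\le a_j(s)$.

**Definition 2** *Thresholds are real numbers $h_j(0)\le\dots\le h_j(d_j-1)$, completed by $h_j(-1)=-\infty$ and $h_j(d_j)=+\infty$. Let $\alpha$ and $\beta$ be the smallest and the largest of the numbers $a_j(s)e^{h_j(s)}$, $1\le j\le m$, $0\le s<d_j$, and put*

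$$C_1=\frac{4\sqrt n\,\|X^{-1}\|}{\alpha},\qquad C_2=40\,n^{3/2}\,\frac{\Delta}{\delta}\,\beta\,\|X\|,\qquad \Gamma=C_1C_2=160\,n^2\kappa(X)\,\frac\Delta\delta\,\frac\beta\alpha .$$

Two choices will be used. The *natural thresholds* $h_j(s)=-\log a_j(s)$ give $\beta/\alpha=1$ for every $r_0$. The *flat thresholds* are $h_j(s)=0$ for $0\le s<d_j$. In the diagonalizable case all $d_j=1$, and flat thresholds give $\beta/\alpha=\max\|\gamma_j\|/\min\|\gamma_j\|$.

For a nonempty index set $S$ let $\omega_S$ be the equilibrium measure of $\bigcup_{j\in S}D_j$. Let $g_S$ be the Green function of the complement of this union with pole at infinity, extended by zero on the discs. We recall from [16] that $\omega_S$ is a probability measure on the boundary circles, that $g_S$ is continuous on $\mathbb C$ and positive outside the discs, and that

$$g_S(z)=\int\log|z-\zeta|\,d\omega_S(\zeta)+\text{constant}.$$

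Moreover, $S\subset S'$ implies $g_S\ge g_{S'}$.

**Definition 3** *The charging process consists of charges $q_j(t)\in[0,d_j]$ with $\sum_jq_j(t)=t$, and functions $u_t$ on $\mathbb C$, for $0\le t\le d$. The index $j$ is active if $u_t(\lambda_j)=h_j(\lfloor q_j(t)\rfloor)$. The set of active indices is $S(t)$.*

1. *Start: $q_j(0)=0$ and $u_0\equiv\min_jh_j(0)$.*
2. *With $S$ the current active set, let*
$$\frac{dq_j}{dt}=\omega_S(D_j),\qquad \frac{\partial u_t}{\partial t}=g_S,$$
*until an active charge reaches the next integer or an inactive index becomes active.*
3. *Stop if $t=d$. Otherwise, if no index is active, add to $u_t$ the smallest constant that makes one active. Return to 2.*

Each pair $(j,s)$ ends stage 2 at most twice, so there are at most $2d$ stages. At a time when a constant is added, $u_t$ denotes the function after the addition. Thus $S(t)\ne\emptyset$ for $t<d$, and

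$$u_t(z)=H(t)+\int_0^tg_{S(\tau)}(z)\,d\tau \tag{1}$$

with a step function $H$ that does not depend on $z$. While $j$ is active, $u_t(\lambda_j)$ is constant. While $j$ is inactive, $q_j$ is a constant integer and $u_t(\lambda_j)$ rises towards $h_j(q_j)$. It follows that, at all times,

$$h_j(\lceil q_j(t)\rceil-1)\ \le\ u_t(\lambda_j)\ \le\ h_j(\lfloor q_j(t)\rfloor). \tag{2}$$

For flat thresholds we have $H=0$ and $S(t)=\{j: q_j(t)<d_j\}$. This is the process described in the Introduction, with capacity $d_j$ for disc $j$.

The radius $\rho$ has been chosen so that each disc behaves almost like a point. The next two lemmas make this precise. Both use the inequality

$$\big|\log|1+\xi|\big|\le\frac1{8n}\qquad\text{for }|\xi|\le\frac1{10n-1}. \tag{3}$$

**Lemma 1** *For $s<d_j$ let $\psi_{j,s}(z)=w_{j,s}^*(zI-B_j)^{-1}\gamma_j/\|w_{j,s}\|^2$. If $|z-\lambda_j|\ge\rho$, then $\|(zI-B_j)^{-1}\|\le e^{1/8}/|z-\lambda_j|$, and*

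$$\big|\log|\varphi_{j,s}(z)|-s\log|z-\lambda_j|\big|\le\frac s{8n}\qquad(s\le d_j),$$

$$\big|\log|\psi_{j,s}(z)|+(s+1)\log|z-\lambda_j|\big|\le\frac{s+1}{8n}\qquad(s<d_j).$$

**Proof:** By the Neumann series, $(z-\lambda_j)(zI-B_j)^{-1}=I+E$ with $\|E\|\le1/(10n-1)$. This gives the first estimate. The zeros of $\varphi_{j,s}$ are Ritz values of $B_j$, so they lie within $\rho/(10n)$ of $\lambda_j$, and (3) gives the second.

The matrix $(zI-B_j)^{-1}(\varphi_{j,s}(z)I-\varphi_{j,s}(B_j))$ is a polynomial in $B_j$ of degree less than $s$. The orthogonality of $w=w_{j,s}$ therefore yields

$$(z-\lambda_j)\,\varphi_{j,s}(z)\,\psi_{j,s}(z)=w^*(I+E)w/\|w\|^2 .$$

The third estimate now follows from the second and (3). □

For a real vector $c=(c_1,\dots,c_m)$ we define

$$V_c(z)=\sum_jc_j\log\max(|z-\lambda_j|,\rho).$$

**Lemma 2** *Let $c_j\ge0$ and $\sum c_j\le n$. For $z\in D_i$,*

$$|V_c(z)-V_c(\lambda_i)|\le\tfrac18,\qquad |u_t(z)-u_t(\lambda_i)|\le\tfrac18 . \tag{4}$$

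*Furthermore, there is a constant $b_t$ such that $|u_t-V_{q(t)}-b_t|$ is at most $\frac18$ at the centres and at most $\frac38$ on $\mathbb C$.*

**Proof:** The term $j=i$ of $V_c$ is constant on $D_i$, and so is $g_S$ if $i\in S$. All other contributions come from charges at distance at least $\delta-\rho$ from $\lambda_i$, with total mass at most $n$. Since $\rho/(\delta-\rho)=1/(10n-1)$, (3) gives (4).

By (1), $u_t=b_t+\int\log|z-\zeta|\,d\mu(\zeta)$ for a constant $b_t$ and a measure $\mu$ with mass $q_j(t)$ on $\partial D_j$. At $\lambda_i$ the circle $\partial D_i$ contributes exactly $q_i\log\rho$. Moving the other charges to their centres changes the integral by at most $\frac18$. This is the estimate at the centres, and with (4) we obtain $\frac38$ on the discs. Outside the discs the difference is harmonic and tends to zero at infinity, so the maximum principle applies. □

## 2 The convergence of GMRES and of the Ritz values

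The charges of the process are real numbers, whereas a polynomial places a whole number of zeros in each disc. We call $c$ a *configuration of size $k$* if the $c_j$ are integers with $0\le c_j\le d_j$ and $\sum c_j=k$. We first show that a configuration which nearly satisfies (2) has nearly the potential $u_k$, in the whole plane.

**Lemma 3** *Let $c$ be a configuration of size $k<d$, let $F$ be real and let $L\ge0$.*

1. *If $V_c(\lambda_j)-F\le h_j(c_j)$ for all $j$, then $V_c-F\le u_k+\frac34$ on $\mathbb C$.*
2. *If $V_c(\lambda_j)-F\ge h_j(c_j-1)-L$ for all $j$, and $V_c(\lambda_i)-F=h_i(c_i)$ for some $i$, then $V_c-F\ge u_k-L-\frac34$ on $\mathbb C$.*

**Proof:** Write $q=q(k)$ and $E=V_c-F-V_q-b_k$. Since $\sum(c_j-q_j)=0$, the function $E$ is continuous on the Riemann sphere and harmonic at infinity. By Lemma 2 it suffices to prove $E\le\frac38$ in part 1 and $E\ge-L-\frac38$ in part 2.

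Suppose that $c\ne q$. The function $E$ is subharmonic off the circles $\partial D_j$ with $c_j<q_j$, so it attains its maximum on one of them. For that $j$ we have $c_j\le\lceil q_j\rceil-1$. The hypothesis of part 1 and (2) give

$$V_c(\lambda_j)-F\le h_j(c_j)\le u_k(\lambda_j).$$

Hence $E(\lambda_j)\le\frac18$, and $E\le\frac38$ on $\partial D_j$ by (4).

Similarly, $E$ attains its minimum on a circle with $c_j>q_j$. There $c_j-1\ge\lfloor q_j\rfloor$, and the hypothesis of part 2 gives $V_c(\lambda_j)-F\ge u_k(\lambda_j)-L$. Hence $E\ge-L-\frac38$.

If $c=q$, then $E$ is constant. For part 1 evaluate it at an active centre, where $h_j(c_j)=u_k(\lambda_j)$. For part 2 evaluate it at $\lambda_i$, where $h_i(c_i)\ge u_k(\lambda_i)$. □

Suitable configurations are supplied by a weighted Fekete problem. We denote the $j$-th unit vector by $e_j$.

**Lemma 4** *Let $0\le k<d$. There is a configuration $y$ of size $k+1$ with the following properties. For $j\in T=\{j:y_j\ge1\}$ put $y^j=y-e_j$ and $F_j=V_{y^j}(\lambda_j)-h_j(y_j-1)$. Then, for all $j\in T$,*

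$$V_{y^j}(\lambda_i)-F_j\le h_i(y^j_i)\quad\text{for all }i, \tag{5}$$

$$V_{y^j}-F_j\le u_k+\tfrac34\quad\text{on }\mathbb C. \tag{6}$$

*If $F_j$ is the smallest of these numbers, then also*

$$V_{y^j}-F_j\ge u_k-\log(\Delta/\rho)-\tfrac34\quad\text{on }\mathbb C. \tag{7}$$

**Proof:** Let $y$ maximize

$$\Phi(c)=\sum_{i<j}c_ic_j\log|\lambda_i-\lambda_j|+\sum_j\sum_{s=0}^{c_j-1}\big(s\log\rho-h_j(s)\big)$$

over the configurations of size $k+1$. If $c_i<d_i$, then $\Phi(c+e_i)-\Phi(c)=V_c(\lambda_i)-h_i(c_i)$. In particular $F_j=\Phi(y)-\Phi(y^j)$, and (5) is the inequality $\Phi(y^j+e_i)\le\Phi(y)$. If $y^j_i=d_i$, then (5) is trivial. Part 1 of Lemma 3 gives (6).

Now let $F_j$ be minimal and put $c=y^j$. For $i\in T$ with $i\ne j$,

$$V_c(\lambda_i)-h_i(c_i-1)=F_i+\log\rho-\log|\lambda_i-\lambda_j|\ \ge\ F_j-\log(\Delta/\rho).$$

For $i=j$ we have $V_c(\lambda_j)-F_j=h_j(c_j)\ge h_j(c_j-1)$. For $i\notin T$ we have $h_i(c_i-1)=-\infty$. Part 2 of Lemma 3 gives (7). □

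We can now prove the main result.

**Theorem 1** *Take any splitting and any thresholds. If $0\le k<d$ and $|z-\lambda_j|\ge\rho$ for all $j$, then*

$$C_2^{-1}e^{u_k(z)}\le M_k(z)\le C_1e^{u_k(z)}. \tag{8}$$

*In particular, the GMRES residuals satisfy*

$$C_1^{-1}e^{-u_k(0)}\le\|r_k\|\le C_2\,e^{-u_k(0)}. \tag{9}$$

*For the natural thresholds the two bounds differ by the factor $160\,n^2\kappa(X)\Delta/\delta$.*

**Proof:** Take $y$ from Lemma 4. We use Von Neumann's inequality in the form $\|f(B_i)\|\le\max_{\partial D_i}|f|$, for $f$ analytic near $D_i$.

*The lower bound in (8).* Let $c=y^j$ and $F=F_j$, where $F_j$ is minimal. The polynomial

$$P=\prod_i\varphi_{i,c_i}$$

has degree $k$. By Lemma 1 and (4), the factor $P/\varphi_{i,c_i}$ has modulus at most $e^{1/4}\rho^{-c_i}e^{V_c(\lambda_i)}$ on $\partial D_i$. Therefore

$$\|P(B_i)\gamma_i\|\le e^{1/4}e^{V_c(\lambda_i)}a_i(c_i)\le e^{1/4}\beta e^F .$$

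The last step uses (5) if $c_i<d_i$, and $a_i(d_i)=0$ otherwise. It follows that $\|P(A)r_0\|\le e^{1/4}\sqrt n\,\beta\|X\|e^F$. We combine this with (7), $\Delta/\rho=10n\Delta/\delta$ and $10e^{9/8}<40$, and obtain

$$e^{V_c(z)}\ \ge\ e^{1/8}\,C_2^{-1}e^{u_k(z)}\,\|P(A)r_0\|\qquad\text{for all }z\in\mathbb C. \tag{10}$$

Outside the open discs Lemma 1 gives $|P(z)|\ge e^{-1/8}e^{V_c(z)}$, which proves the lower bound.

*The upper bound in (8).* By continuity we may take $z$ outside the closed discs. For $j\in T$ write $\psi_j=\psi_{j,y_j-1}$ and $w_j=w_{j,y_j-1}$, and put

$$\Psi=\prod_{j\in T}\psi_j,\qquad f_j=\prod_{i\in T,\ i\ne j}\psi_i .$$

Let $\deg p\le k$. The rational function $p\Psi$ has its poles inside the discs $D_j$, $j\in T$. It vanishes at infinity, because $\Psi(z)=O(z^{-k-1})$ by Lemma 1. Since $f_j$ is analytic near $D_j$, Cauchy's formula and the definition of $\psi_j$ give

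$$p(z)\Psi(z)=\sum_{j\in T}\frac1{2\pi i}\oint_{\partial D_j}\frac{p(\zeta)f_j(\zeta)\psi_j(\zeta)}{z-\zeta}\,d\zeta=\sum_{j\in T}\frac{w_j^*f_j(B_j)(zI-B_j)^{-1}p(B_j)\gamma_j}{\|w_j\|^2}.$$

By Lemma 1, (4) and Definition 2,

$$\|f_j(B_j)\|\le e^{1/4}\rho^{\,y_j-1}e^{-V_{y^j}(\lambda_j)},\qquad \|w_j\|\ge\alpha\,\rho^{\,y_j-1}e^{-h_j(y_j-1)}.$$

So the $j$-th term has modulus at most $e^{3/8}\alpha^{-1}e^{-F_j}\|p(B_j)\gamma_j\|/|z-\lambda_j|$. We also have $|\Psi(z)|^{-1}\le e^{1/8}e^{V_y(z)}$ and $V_y(z)-\log|z-\lambda_j|=V_{y^j}(z)$. With (6) we conclude that

$$|p(z)|\le\frac{e^{1/2}}\alpha\sum_{j\in T}e^{V_{y^j}(z)-F_j}\|p(B_j)\gamma_j\|\le\frac{e^{5/4}\sqrt n\,\|X^{-1}\|}{\alpha}\,e^{u_k(z)}\,\|p(A)r_0\|.$$

Since $e^{5/4}<4$, this proves (8). The choice $z=0$ gives (9). □

For a Hermitian positive definite matrix, Theorem 1 also describes the energy norm of the CG error: replace $r_0$ by $A^{-1/2}r_0$.

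Because (9) is two-sided, it can be used to compare different phases of the same iteration.

**Theorem 2** *Take any splitting and flat thresholds, and put $G(t)=g_{S(t)}(0)$. Then $G$ is a nondecreasing step function with $0<G\le\log(\Delta/\rho)$. For $0\le k\le k+\ell<d$,*

$$\Gamma^{-1}\le\frac{\|r_{k+\ell}\|}{\|r_k\|}\exp\Big(\int_k^{k+\ell}G(t)\,dt\Big)\le\Gamma . \tag{11}$$

*Consequently, if $k\le k'$ and $k'+\ell<d$, then*

$$\frac{\|r_{k'+\ell}\|}{\|r_{k'}\|}\le\Gamma^2\,\frac{\|r_{k+\ell}\|}{\|r_k\|}. \tag{12}$$

**Proof:** The sets $S(t)$ decrease, so $G$ is nondecreasing. For $j\in S(t)$ we have $G(t)\le g_{\{j\}}(0)=\log(|\lambda_j|/\rho)$. The inequalities (11) follow from (9) at the steps $k$ and $k+\ell$, together with (1) and $H=0$. Two applications of (11) give (12). □

Thus $\log(\|r_k\|/\|r_0\|)$ stays within $\log\Gamma$ of the concave function $-u_k(0)$.

The theorem also determines the number of steps needed for a high accuracy. Let the required reduction be $e^{-R}$ with $R>\log\Gamma$. Let $t$ solve $u_t(0)=R$, with $t=d$ if there is no solution. Since $u_t(0)$ is convex in $t$ and vanishes at $t=0$, (11) shows that the number of steps lies between

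$$\Big(1-\frac{\log\Gamma}R\Big)t\qquad\text{and}\qquad\Big(1+\frac{\log\Gamma}R\Big)t+1 .$$

A random starting residual makes $\beta/\alpha$ harmless. A small random perturbation of the matrix does the same for the rest of $\Gamma$.

**Corollary 1** *Let $r_0$ be a standard complex Gaussian vector, and use flat thresholds.*

1. *In the diagonalizable case, $\Gamma\le160\,n^4\kappa(X)^2\Delta/\delta$ with probability at least $1-2/n$.*
2. *Let $A=A_0+\sigma Z$, where $A_0$ is any matrix with $\|A_0\|\le1$, $0<\sigma<\frac12$, and $Z$ has independent centred complex Gaussian entries of variance $1/n$, independent of $r_0$. With probability at least $1-15/n$, the matrix $A$ has a diagonalization for which $\Gamma\le1000\,n^{13}\sigma^{-6}$.*

**Proof:** A complex Gaussian variable of variance $v$, with any mean, has modulus below $\tau$ with probability at most $\tau^2/v$. The rows of $X^{-1}$ have norm at least $1/\|X\|$. Hence $\alpha\ge1/(n\|X\|)$, except with probability $1/n$. By Markov's inequality, $\beta\le\|X^{-1}\|\,\|r_0\|\le n\|X^{-1}\|$, except with probability $1/n$. This proves part 1.

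By ([1]: Theorem 1.4), with probability at least $1-12/n$ the matrix $A$ has eigenvector condition number at most $n^2/\sigma$, its eigenvalues are at least $\sigma^4/n^5$ apart, and $\|Z\|\le4$. Except with probability $1/n$, every column of $A$ is at distance at least $\sigma n^{-3/2}$ from the span of the other columns. In that case $\|A^{-1}\|\le n^2/\sigma$. Hence $\delta\ge\sigma^4/n^5$ and $\Delta\le6$, and part 1 applies. □

We turn to the question of when an eigenvalue is approximated. In the diagonalizable case put

$$W_i(k)=\max\big(0,\ u_k(\lambda_i)-h_i(0)\big).$$

For flat thresholds, $W_i(k)$ is zero until the time $t_i$ at which disc $i$ is removed. Afterwards it equals $\int_{t_i}^kg_{S(t)}(\lambda_i)\,dt$.

**Theorem 3** *Consider the diagonalizable case with any thresholds, and let $1\le k<d$.*

1. *Let $v\in K^k(A;r_0)$ be a unit vector, and let $\lambda_i$ be an eigenvalue nearest to $\theta\in\mathbb C$. Then*
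$$\|Av-\theta v\|\ge\rho\,\Gamma^{-1}e^{-W_i(k)}.$$
2. *If $e^{W_i(k)}>\Gamma$, then at some step $j\le k$ there is a Ritz pair $(\theta,v)$ with*
$$\max\big(|\theta-\lambda_i|,\ \|Av-\theta v\|\big)\le\tfrac14\,n\rho\,\Gamma e^{-W_i(k)}.$$

**Proof:** Write $W=W_i(k)$. For part 1 let $\eta=\|Av-\theta v\|$. If $|\theta-\lambda_i|>\rho/2$, then $\eta\ge\rho/(2\kappa(X))$ by the Bauer–Fike theorem, which suffices.

Otherwise write $v=p(A)r_0$ with $\deg p<k$. We apply (8) to $(z-\theta)p(z)$ on $\partial D_i$. With (4) and the maximum principle this gives $|p(\lambda_i)|\le3\eta C_1e^{u_k(\lambda_i)}/\rho$. The blocks of $X^{-1}v$ other than the $i$-th have total norm at most $\|X^{-1}\|\eta/\rho$, because $|\lambda_j-\theta|\ge\rho$ for $j\ne i$. Since $\|\gamma_i\|\le\beta e^{-h_i(0)}$,

$$1\le\|X\|\,\|X^{-1}v\|\le\frac\eta\rho\big(3C_1\beta\|X\|e^W+\kappa(X)\big)\le\frac\eta\rho\,\Gamma e^W .$$

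For part 2 take $c$ and $P$ from the proof of Theorem 1, so that $P(z)=\prod(z-\lambda_j)^{c_j}$. If $c_i=0$, then (5) and (7) give $e^W\le e^{3/4}\Delta/\rho<\Gamma$. Hence $c_i=1$. Then $|P'(\lambda_i)|=e^{V_c(\lambda_i)}/\rho$, and (10) gives

$$|P'(\lambda_i)|\ge\frac{e^{u_k(\lambda_i)}}{\rho\,C_2}\,\|P(A)r_0\|.$$

Expand $P$ in the polynomials $\pi_j$ of degree $j$ for which the vectors $\pi_j(A)r_0$ are orthonormal. By the Cauchy–Schwarz inequality, there is a $j$ with $1\le j\le k$ and $|\pi_j'(\lambda_i)|\ge e^{u_k(\lambda_i)}/(\sqrt n\,\rho\,C_2)$. The derivative $\pi_j'$ is the sum of the polynomials $p_\theta=\pi_j/(z-\theta)$ over the zeros $\theta$ of $\pi_j$, counted with multiplicity. So one of these zeros satisfies

$$|p_\theta(\lambda_i)|\ge\frac{e^{u_k(\lambda_i)}}{n^{3/2}\rho\,C_2}. \tag{13}$$

We have $(A-\theta I)p_\theta(A)r_0=\pi_j(A)r_0\perp K^j(A;r_0)$. The normalized vector $v=p_\theta(A)r_0/\|p_\theta(A)r_0\|$ therefore forms a Ritz pair with $\theta$, and its residual norm is $1/\|p_\theta(A)r_0\|$.

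Every polynomial $f$ satisfies $|f(\lambda_i)|\le b\,\|f(A)r_0\|$, with $b=\|X^{-1}\|e^{h_i(0)}/\alpha$. We apply this to $p_\theta$ and to $\pi_j=(z-\theta)p_\theta$. It follows that both the residual norm and $|\lambda_i-\theta|$ are at most $b/|p_\theta(\lambda_i)|$. By (13) this is at most $\frac14n\rho\,\Gamma e^{-W}$. □

Part 2 concerns some step up to $k$, not necessarily step $k$ itself. Estimates of this type for Arnoldi's method, valid at selected steps, go back to Knizhnerman [12].

Theorems 2 and 3 can be combined into a statement in which the charging process no longer appears. We say that $\lambda_i$ has been *found by step $k$* if, at some step $j\le k$, a Ritz pair has both $|\theta-\lambda_i|$ and $\|Av-\theta v\|$ less than $\rho/\Gamma$.

**Corollary 2** *Consider the diagonalizable case with flat thresholds, and let $1\le k<d$. Let $U$ be the index set of the eigenvalues that have not been found by step $k$. Then $U\neq\emptyset$, and*

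$$\frac{\|r_{k+\ell}\|}{\|r_k\|}\le\Gamma\,e^{-\ell g_U(0)}\quad(0\le\ell<d-k),\qquad \frac{\|r_k\|}{\|r_{k-\ell}\|}\ge\frac{e^{-\ell g_U(0)}}{n\Gamma^3}\quad(0\le\ell\le k).$$

**Proof:** If $i\in S(k)$, then $W_i(k)=0$, and part 1 of Theorem 3 shows that $i\in U$. Hence $G(t)\ge g_U(0)$ for $t\ge k$, and (11) gives the first inequality.

If $i\in U$, then part 2 of Theorem 3 gives $e^{u_k(\lambda_i)}\le n\Gamma^2/4$. By (4), $u_k\le\log(n\Gamma^2)$ on $D_i$. The function $u_k-u_{k-\ell}-\ell g_U$ is subharmonic outside the discs $D_i$, $i\in U$, and bounded at infinity. On these discs it is at most $\log(n\Gamma^2)$, because $u_{k-\ell}\ge0$. The same bound therefore holds at the origin, and (11) gives the second inequality. □

The first inequality is of the kind proved in ([21]: Theorem 3). The second is its converse: up to the stated factor, GMRES cannot have been faster than the eigenvalues that are still unfound allow.

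The corollary also bears on the expectation in ([21]: Section 4) that restarting too early leads to slow convergence. For a normal matrix, the reduction factors of successive cycles of restarted GMRES are nondecreasing [22]. With $\ell=k$ we see that the reduction factor of every cycle of length $k$ is then at least $e^{-kg_U(0)}/(n\Gamma^3)$, where $U$ refers to the first cycle.

Finally we show that Theorem 2 gives the only restriction on the shape of the curve. We use the Van der Corput points on the unit circle, which are known from Newton interpolation [10]. If $j=\sum_a\epsilon_a2^a$ in binary notation, then $\xi_j=\exp\big(2\pi i\sum_a\epsilon_a2^{-a-1}\big)$.

**Lemma 5** *Let $J$ be a finite interval of nonnegative integers and let $|w|=1$. If the numbers $t_j$, $j\in J$, are monotone and $0\le t_j\le t<1$, then*

$$\Big|\sum_{j\in J}\log|1-t_jw\xi_j|\Big|\le20\log\frac1{1-t}.$$

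**Proof:** For $0<r<1$ put $f_r(j)=\mathrm{Re}\,\dfrac{rw\xi_j}{1-rw\xi_j}$, and note that $f_r\ge-\frac12$. Let $N$ be a power of two. On a dyadic block $\{aN,\dots,(a+1)N-1\}$ the points $\xi_j$ form a rotated set of $N$-th roots of unity. Expanding in powers of $r$, we see that the sum of $f_r$ over this block has modulus at most $Nr^N/(1-r^N)$.

An interval starting at $0$ is a union of dyadic blocks of strictly decreasing lengths. Let $N_0$ be the least power of two with $r^{N_0}\le\frac12$. The blocks of length at least $N_0$ contribute, in modulus, at most

$$2\sum_{a\ge0}2^ar^{2^a}\le4\sum_{i\ge1}r^i=\frac{4r}{1-r}.$$

Shorter blocks occur only if $N_0>1$. Then $r^{N_0/2}>\frac12$, and so $N_0\le4r/(1-r)$. The shorter blocks lie together in one dyadic block of length $N_0$. Since $f_r+\frac12\ge0$, their contribution lies between $-N_0/2$ and $3N_0/2$.

Thus the sum of $f_r$ has modulus at most $10r/(1-r)$ over an interval starting at $0$, and at most $20r/(1-r)$ over any interval. Now

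$$\sum_{j\in J}\log|1-t_jw\xi_j|=-\int_0^t\ \sum_{j\in J,\ t_j>r}f_r(j)\ \frac{dr}r .$$

The inner sum runs over an interval, and integration completes the proof. □

**Theorem 4** *There is an absolute constant $C$ with the following property. Let $n\ge2$ and $0\le s_1\le\dots\le s_{n-1}$. Then there is a diagonal matrix of order $n$, with distinct nonzero eigenvalues and $\Delta/\delta\le11n^2e^{s_{n-1}}$, such that for $r_0=(1,\dots,1)^T$*

$$n^{-C}\le\frac{\|r_k\|}{\|r_0\|}\,e^{s_1+\dots+s_k}\le n^C\qquad(0\le k<n).$$

**Proof:** Put $s_0=0$ and $s_n=s_{n-1}$. For $0\le j\le n$ define $R_j=\exp(-s_j-j/n^2)$ and $\lambda_j=1-R_j\xi_j$. Then $\lambda_0=0$, and we take $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. For $j<l$ we have $R_l/R_j\le e^{-1/n^2}\le1-1/(2n^2)$. Hence $\delta\ge e^{-s_n-1}/(2n^2)$ and $\Delta\le2$.

We write $x\approx y$ if $x/y$ lies between two fixed powers of $n$. Let $J\subset\{1,\dots,n\}$ be an interval that does not contain $l$. Lemma 5, with $w=1/\xi_l$ and $t_j=\min(R_j,R_l)/\max(R_j,R_l)$, gives

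$$\prod_{j\in J}|\lambda_l-\lambda_j|\approx\prod_{j\in J}\max(R_j,R_l)\qquad(0\le l\le n).$$

The polynomial $p(z)=\prod_{j=1}^k(1-z/\lambda_j)$ vanishes at $\lambda_1,\dots,\lambda_k$. For $l>k$ it satisfies $|p(\lambda_l)|\approx R_1\cdots R_k$. This bounds $\|r_k\|$ from above.

Let $L_1,\dots,L_{k+1}$ be the Lagrange polynomials for the nodes $\lambda_1,\dots,\lambda_{k+1}$. Then

$$|L_l(0)|^{-1}\approx R_1\cdots R_{l-1}\,R_l^{\,k+1-l}\ \ge\ R_1\cdots R_k .$$

The GMRES polynomial $p_k$ satisfies $1=\sum_lp_k(\lambda_l)L_l(0)$ and $|p_k(\lambda_l)|\le\|r_k\|$. This bounds $\|r_k\|$ from below. Hence $\|r_k\|\approx R_1\cdots R_k\approx e^{-s_1-\dots-s_k}$, while $\|r_0\|=\sqrt n$. □

Theorems 2 and 4 together are a counterpart of the theorem in [11]. Consider problems of grade $n$ for which $\Gamma$, with flat thresholds, is polynomial in $n$. Up to polynomial factors, their convergence curves are exactly the sequences $e^{-s_1-\dots-s_k}$ with $0\le s_1\le\dots\le s_{n-1}=O(\log n)$.

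## 3 Examples

The examples below are worked out analytically. Most of them are modelled on the experiments in ([21]: Section 3).

In the first example $A=\mathrm{diag}(1,\dots,m)$ and $r_0=(1,\dots,1)^T$. The orthonormal polynomials are the discrete Chebyshev polynomials ([19]: Section 2.8). Their values at the origin give

$$\frac{\|r_0\|^2}{\|r_k\|^2}=\sum_{s=0}^k(2s+1)\prod_{i=1}^s\frac{m+i}{m-i}. \tag{14}$$

For $k\le\sqrt m$ the products are bounded, so $\|r_k\|/\|r_0\|$ is of order $1/(k+1)$. With $\ell=\lfloor\sqrt m/2\rfloor$, the first $\ell$ steps reduce the residual by a factor of order $m^{-1/2}$, and the next $\ell$ steps only by a constant. A polynomial factor in (12) is therefore unavoidable, even for this regular problem. For $\sqrt{m\log m}\ll k\ll m$, (14) and (11) give

$$u_k(0)\sim-\log\frac{\|r_k\|}{\|r_0\|}\sim\frac{k^2}{2m}. \tag{15}$$

In this range $\log\Gamma=O(\log m)$ is negligible, whereas an undetermined factor $e^{o(m)}$ could hide the whole convergence history.

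In the second example we consider Jordan blocks and close eigenvalues. The flat process depends only on the discs and on the numbers $d_j$. Multiplying all $d_j$ by an integer $\nu$ merely rescales it: $\tilde q(\nu t)=\nu q(t)$ and $\tilde u_{\nu t}=\nu u_t$. Take two problems with the same centres and with $\tilde d_j=\nu d_j$, and use splittings with a common value of $n$. Then (11) gives

$$\Big|\log\frac{\|\tilde r_{\nu k}\|}{\|\tilde r_0\|}-\nu\log\frac{\|r_k\|}{\|r_0\|}\Big|\le\log\tilde\Gamma+\nu\log\Gamma\qquad(k<d). \tag{16}$$

For $\nu=1$ this says that a Jordan block and a tight cluster of the same grade give the same curve, up to the factor $\tilde\Gamma\Gamma$. This agrees with the observations in [21].

For $\nu=2$ it answers their question about the delay. Replace each eigenvalue $j$ of the first example by the pair $j\pm\tau$, and again let all components of the starting residual be one. For $\tau=0$ the relative residuals do not change. For $\tau=m^{-3}$ and $m\ge400$, each pair is a block with $\tilde d_j=2$ and $a_j(1)/a_j(0)=\tau/\rho$, so $\tilde\Gamma$ is polynomial in $m$. Let the required reduction be $e^{-R}$, with $\log m\ll R\ll m$. By (15) and (16), the number of steps is asymptotically $\sqrt{2mR}$ for $\tau=0$ and $2\sqrt{mR}$ for $\tau=m^{-3}$. So when all eigenvalues come in close pairs and the accuracy is high, the delay is a fixed fraction of the whole iteration, here $\sqrt2-1$.

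The third example shows that (12) must depend on $\beta/\alpha$ and on $\Delta/\delta$. Let $\tau\to0$.

- For $A=\mathrm{diag}(1,2,3)$ and $r_0=(1,\tau,\tau)^T$, the norms of $r_0,r_1,r_2$ are of order $1,\tau,\tau$.
- For $A=\mathrm{diag}(1-\tau,1+\tau,2-\tau,2+\tau)$ and $r_0=(1,1,1,1)^T$, the norms of $r_0,\dots,r_3$ are of order $1,1,\tau,\tau$.

The upper bounds of order $\tau$ come from the polynomials $1-z$ and $(1-z)(1-z/2)$, and the lower bounds from Lagrange interpolation. The dependence on $\kappa(X)$ is necessary by [11].

With natural thresholds, and with each pair treated as one block, Theorem 1 describes both cases with constants that do not depend on $\tau$. It also shows where the slow phases come from: $g_{S(t)}(0)$ can decrease only when an inactive index becomes active. A pair $\lambda\pm\tau$ with equal components has $h(1)-h(0)=\log(\rho/\tau)$. Its disc is removed after one unit of charge, returns when $u_t(\lambda)$ has risen by $\log(\rho/\tau)$, and is removed for good after a second unit. This is the pattern of acceleration, slowing down and renewed acceleration reported in [21].

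In the last example $A$ is $aI$ plus the cyclic shift, with $a>1$, and $r_0$ is the first unit vector. The matrix is normal, its eigenvalues are $a+e^{2\pi ij/n}$, and all components of $r_0$ have the same modulus. By symmetry all discs receive the same charge, so none is removed before $t=n$. Hence $G$ is constant and all $W_i(k)$ vanish. Theorem 2 gives linear convergence up to the factor $\Gamma$, and Theorem 3 shows that no eigenvalue is found before termination. The final experiment of [21] shows the same behaviour.

## 4 Conclusions

One function $u_k$, obtained from at most $2d$ equilibrium problems for unions of discs, describes both the linear system and the eigenvalue problem. Up to explicit factors, its value at the origin gives the GMRES residual norm. For diagonalizable matrices its value at an eigenvalue gives the best Ritz residual obtained so far for that eigenvalue.

When the separation of the spectrum, the conditioning of the eigenvectors and the components of the starting residual are polynomially controlled, this answers the question of [21] up to polynomial factors. An eigenvalue begins to be approximated when its disc has collected one unit of equilibrium measure. The rate of convergence is the Green function of the remaining discs, and it can only increase.

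The factor $\Gamma$ cannot be replaced by an absolute constant, but we have not determined the best exponents in it. For matrices as small as those in the experiments of [21] it is too large to give useful numerical bounds.
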